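# The Price of a Design-Free Potential for Early-Stopping in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped mirror descent (ESMD) over a convex body $K$ is usually run with a potential that depends on $K$ but not on the design matrix. We ask what this costs, measured by the largest ratio, over all designs, between the worst-case risk of ESMD and the minimax risk for that design. For symmetric $K$, the answer is governed by the largest dimension $\kappa$ of a nearly Euclidean linear image of $K$. For the least squares estimator (LSE), the ratio has order $\kappa^{1/2}$. For ESMD, it has order at least $\kappa^{1/3}$ for every potential, even with oracle stopping. If the norm of $K$ is $p$-smooth, its square achieves $\kappa^{1/(p+1)}$. Hence the exact order is $\kappa^{1/3}$ for all 2-smooth bodies, and early-stopping beats the LSE by a polynomial factor. The upper bound follows from a new risk bound that interpolates between the local Gaussian width bound and the minimax risk.

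## 1 Introduction

Iterative regularization involves two choices: a geometry, encoded in the potential of mirror descent, and a stopping time. Usually the geometry is chosen from prior knowledge about the parameter, and only the stopping time is adapted to the problem at hand.

Wegel, Kur and Rebeschini (2025), henceforth WKR, justify this practice. They show that if the potential approximates the squared Minkowski functional of the constraint set, then ESMD satisfies the local Gaussian width bound known for the LSE, on every design. They also observe that such a bound can never show that ESMD is better than the LSE.

Their potentials never look at the design. This suggests a question that, to our knowledge, has not been asked: *how close to minimax optimal can one potential be on all designs at once?*

We observe $X\in\mathbb R^{n\times d}$ and
$$y=X\alpha^\star+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad \alpha^\star\in K,$$
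where $K=-K\subset\mathbb R^d$ is a convex body with norm $\|\cdot\|_K$. Any radius is absorbed into $K$. The in-sample risk is $\mathcal R(\hat\alpha)=\frac1n|X(\hat\alpha-\alpha^\star)|^2$. Its minimax value is $\mathfrak M(XK)/n$, where
$$\mathfrak M(L)=\inf_{\hat\theta}\sup_{\theta\in L}\mathbb E|\hat\theta(\theta+\xi)-\theta|^2 .$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_p^d$ for the unit $\ell_p$-ball, $q$ for the conjugate exponent of $p$, and $f^*$ for the convex conjugate of $f$. We set $\operatorname{rad}(L)=\sup_{\theta\in L}|\theta|$, and $\operatorname{avg}_I$ denotes the time average over an interval $I$. The constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ are universal unless stated otherwise.

### 1.1 Local Gaussian Width and Euclidean Images

The Gaussian width of $L$ is $w(L)=\mathbb E\sup_{\theta\in L}\langle\xi,\theta\rangle$. For symmetric $K$, the worst-case bound of WKR has order $(1+r_0^2)/n$, where
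$$r_0=\inf\{r>0: w(XK\cap rB_2^n)\le r^2/2\}$$
is the stationary radius. Our results also involve a parameter of $K$ alone.

**Definition 1.** Let $\kappa(K)$ be the largest $m$ such that $B_2^m\subset QK\subset 2B_2^m$ for some $Q\in\mathbb R^{m\times d}$.

This is the Dvoretzky dimension of the dual norm. Milman's version of Dvoretzky's theorem states that a symmetric convex body $L$ satisfies $\kappa(L)\gtrsim (w(L)/\operatorname{rad}(L))^2$. Consequently,
$$w(XK)\lesssim\sqrt{\kappa(K)}\,\operatorname{rad}(XK)\quad\text{for every }X.\tag{1}$$
It is classical that $\log d\lesssim\kappa(K)\le d$, and the values for $\ell_p$-balls are listed in Table 1. See Milman and Schechtman (1986) for these facts.

### 1.2 Overview of Contributions

**Definition 2.** A *potential* is a strictly convex function $\psi:\mathbb R^d\to[0,\infty)$ of superlinear growth with $\psi(0)=0$. Continuous-time mirror descent is the path
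$$\alpha_t=\nabla\psi^*(X^\top u_t),\qquad \dot u_t=y-X\alpha_t,\qquad u_0=0 .$$

Here $\psi^*$ is finite and continuously differentiable. Up to an additive constant in $\psi$ and a rescaling of time by $2/n$, this covers every potential allowed by Assumption A of WKR.

**Definition 3.** The *price* of $\psi$ on $K$ is
$$\Lambda(K,\psi)=\sup_{n,\ X\ne0}\ \frac{\sup_{\alpha^\star\in K}\mathbb E\inf_{t\ge0}\mathcal R(\alpha_t)}{\mathfrak M(XK)/n}.$$
We set $\Lambda(K)=\inf_\psi\Lambda(K,\psi)$. We define $\Lambda_{\rm LSE}(K)$ in the same way, using the LSE over $K$.

As in WKR, the stopping time is chosen by an oracle. This only strengthens our lower bounds. Our upper bounds hold for a stopping time that uses neither $y$ nor $\alpha^\star$.

Our contributions are as follows.

- We bound the risk of ESMD by a weighted geometric mean of the WKR bound and the minimax risk. The weights depend on the smoothness of the norm (Theorem 1).
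- For every symmetric $K$, we prove $\Lambda_{\rm LSE}(K)\asymp\kappa^{1/2}$ and $\kappa^{1/3}\lesssim\Lambda(K)\lesssim\kappa^{1/2}$ (Theorem 2).
- Both exponents are attained: $1/3$ by all 2-smooth bodies (Corollary 1), and $1/2$ by the $\ell_1$-ball (Theorem 5).
- For $\ell_p$-balls with $1<p<2$, the best exponent among coordinate-symmetric potentials is $1/(p+1)$ (Theorem 3). We also separate ESMD from the LSE in the sequence model (Proposition 4).

## 2 Related Work

**Constrained least squares.** Zhang (2013) and Chatterjee (2014) give convex sets on which the LSE misses the minimax risk by a factor $\sqrt n$. Further criteria, examples and sharp rates appear in Prasadan and Neykov (2024), Aolaritei et al. (2025) and Shang (2026). Pathak and Ma (2024) construct designs on which the Lasso is suboptimal. Theorem 2 determines the worst factor over all designs for each body.

Kur, Putterman and Rakhlin (2023) show that the variance of the LSE is at most of minimax order; see also Pathak and Zhivotovskiy (2026). We use their result at the origin.

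**Mirror descent and early-stopping.** Srebro, Sridharan and Tewari (2011) show that online mirror descent is nearly optimal for worst-case regret over a class of data. Our benchmark is the minimax risk of each individual design, and for it no such universality holds.

The risk bounds of Kanade, Rebeschini and Vaškevičius (2023), WKR and Paik et al. (2025) compare the iterates with a fixed parameter. We compare them with a path built from the noise. For linear methods, it is known that ridge regression and gradient descent can lose to principal component regression (Dhillon et al., 2013; Kim et al., 2026). Our lower bound covers all nonlinear potentials.

**Local theory of Banach spaces.** Uniform convexity and smoothness are used to analyze minimum-norm interpolation by Kur et al. (2024) and Kur and Bizeul (2026). Our use of smoothness to separate signal from fitted noise is in the same spirit.

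## 3 Main Results

**Assumption A.** The norm $\|\cdot\|_K$ is strictly convex and *$(p,S)$-smooth* for some $p\in[1,2]$ and $S\ge1$. That is,
$$\tfrac12\big(\|a+b\|_K+\|a-b\|_K\big)\le1+S\|b\|_K^p\qquad\text{whenever }\|a\|_K=1 .$$

Every norm is $(1,1)$-smooth. The $\ell_p$-norm is $(p,1)$-smooth for $p\le2$ and $(2,p-1)$-smooth for $p\ge2$ (Ball, Carlen and Lieb, 1994).

### 3.1 A Risk Bound Below the Stationary Radius

Let $\pi$ be the Euclidean projection of the noise $\xi$ onto $XK$, and set
$$V=1+\mathbb E|\pi|^2,\qquad H=1+\mathbb E\langle\xi,\pi\rangle .$$
Thus $V-1$ and $H-1$ are the variance and the degrees of freedom of the LSE at $\alpha^\star=0$. Since $|\pi|^2\le\langle\xi,\pi\rangle$, we have $V\le H$.

**Theorem 1.** *Let Assumption A hold and let $\psi=\frac12\|\cdot\|_K^2$. Put $T=H^{-1}(SH/V)^{1/(p+1)}$, and draw $\hat t$ independently of the data from the density $2t/T^2$ on $[0,T]$. Then, for every design,*
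$$\sup_{\alpha^\star\in K}\mathbb E\,\mathcal R(\alpha_{\hat t})\lesssim\frac1n\,(SH)^{\frac2{p+1}}\,V^{\frac{p-1}{p+1}} .$$
*Moreover,*
$$V\le1+4\mathfrak M(XK),\qquad H\le 2+r_0^2,\qquad H\lesssim\sqrt{\kappa(K)}\,\big(1+\mathfrak M(XK)\big).\tag{2}$$

For $p=1$, this recovers the worst-case bound of WKR. In general, if their bound exceeds $(1+\mathfrak M(XK))/n$ by a factor $A$, ours exceeds it by at most $C(SA)^{2/(p+1)}$.

### 3.2 The Price of a Design-Free Potential

The following is our main result.

**Theorem 2.** *Let $K$ be any symmetric convex body and $\kappa=\kappa(K)$.*

1. *$\Lambda_{\rm LSE}(K)\asymp\kappa^{1/2}$.*
2. *Every potential satisfies $\Lambda(K,\psi)\gtrsim\kappa^{1/3}$, and some potential satisfies $\Lambda(K,\psi)\lesssim\kappa^{1/2}$.*
3. *Under Assumption A, $\Lambda(K,\frac12\|\cdot\|_K^2)\lesssim(S^2\kappa)^{1/(p+1)}$.*

### 3.3 A Few Consequences

**Minimax optimality.** Since $\kappa\gtrsim\log d$, every symmetric body satisfies $\Lambda(K)\gtrsim(\log d)^{1/3}$. So in high dimension, no symmetric body has a potential that is minimax rate optimal on all designs.

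**Comparison with the LSE.** For 2-smooth norms, the bounds in Theorem 2 match.

**Corollary 1.** *If Assumption A holds with $p=2$ and $S\lesssim1$, then*
$$\Lambda(K)\asymp\Lambda(K,\tfrac12\|\cdot\|_K^2)\asymp\kappa(K)^{1/3}\asymp\Lambda_{\rm LSE}(K)^{2/3}.$$

For these bodies, the squared Minkowski functional proposed by WKR is the best design-free potential up to a constant. In particular, gradient flow has price $d^{1/3}$ on the Euclidean ball, and no potential does better.

### 3.4 Proof Outline

For Theorem 1, we compare $u_t$ with the ray $t(\xi-\pi)$, along which the primal iterate is a multiple of the pure-noise LSE. We run until this iterate has norm about $b\ge1$, so that it may lie far outside $K$. The variance is then of order $b^2V$. At that distance the norm is nearly affine on translates of $K$, so fitting the noise interferes less with fitting the signal. The squared bias drops from $H$ to $SHb^{1-p}$, and we optimize over $b$.

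For the lower bound in Theorem 2, we append one heavy row $\lambda v^\top$, with $v$ random, to a Euclidean image of $K$ of dimension $m$. An estimator that knows this row has constant error. Mirror descent sees the row as a perturbation of size $\lambda^2$ in its dual variable. We show that for $\lambda=m^{1/6}$, this perturbation is hidden by the noise at all times simultaneously.

## 4 Applications

**Table 1.** Orders of magnitude for $d\ge2$, with constants depending on $p$. The starred entry is optimal among coordinate-symmetric potentials. The other two ESMD entries are optimal among all potentials.

| body | $\kappa$ | price of the LSE | price of ESMD |
|---|---|---|---|
| $B_1^d$ | $\log d$ | $\sqrt{\log d}$ | $\sqrt{\log d}$ |
| $B_p^d$, $1<p<2$ | $d^{2/q}$ | $d^{1/q}$ | $d^{2/(q(p+1))}$ (\*) |
| $B_p^d$, $2\le p<\infty$ | $d$ | $d^{1/2}$ | $d^{1/3}$ |

### 4.1 $\ell_p$-norms with $p\in(1,2)$

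Call $\psi$ *coordinate-symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 3.** *Let $1<p<2$. Every coordinate-symmetric potential satisfies $\Lambda(B_p^d,\psi)\gtrsim_p d^{2/(q(p+1))}$, and $\psi=\frac12\|\cdot\|_p^2$ attains this order.*

Thus the exponent in Theorem 2(3) is sharp for every $p$.

The advantage over the LSE also appears for orthogonal designs. WKR observed it in simulations on $B_{3/2}^d$. We prove it on that body, at a different noise level from theirs.

**Proposition 4.** *Let $K=B_{3/2}^d$, $n=d\ge45$ and $X=\frac16d^{1/3}I_d$. Then ESMD as in Theorem 1 satisfies $n\,\mathbb E\mathcal R(\alpha_{\hat t})\lesssim d^{3/5}$ for all $\alpha^\star\in K$. The LSE satisfies $n\,\mathbb E\mathcal R(\hat\alpha_{\rm LSE})\gtrsim d^{2/3}$ at $\alpha^\star=e_1$.*

### 4.2 $\ell_1$-norm

On the $\ell_1$-ball, no potential improves on the price of the LSE.

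**Theorem 5.** *For $d\ge2$, $\Lambda(B_1^d)\asymp\Lambda_{\rm LSE}(B_1^d)\asymp\sqrt{\log d}$.*

## 5 Discussion

The cost of choosing the potential without the design is polynomially equivalent to one classical invariant of $K$. Within the range $[\kappa^{1/3},\kappa^{1/2}]$, smoothness of the norm is what allows early-stopping to improve on least squares. This complements WKR, where strong convexity controls the number of iterations but does not enter the risk bound.

Our results concern symmetric bodies and continuous time. We do not determine the exact order of $\Lambda(K)$ for every body. In particular, for $B_p^d$ with $1<p<2$ and potentials without coordinate symmetry, we only show that it lies between $\kappa^{1/3}$ and $\kappa^{1/(p+1)}$.

## A Proofs

### A.1 Preliminaries

We use three standard facts. The minimax risk $\mathfrak M$ is monotone under inclusion. It satisfies $\mathfrak M(2L)\le4\mathfrak M(L)$. Finally, for a universal $c_0>0$,
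$$\mathfrak M(L)\ge c_0\min(k,R^2)\quad\text{if $L$ contains a $k$-dimensional ball of radius $R$.}\tag{3}$$

Let $F\ge0$ be convex and $C^1$ with $F(0)=0$. The *flow of $F$ with input $y$* is
$$\dot u_t=y-\theta_t,\qquad\theta_t=\nabla F(u_t),\qquad u_0=0 .$$
It exists for all $t\ge0$ and is unique, because $\nabla F$ is continuous and monotone. We write $\bar\theta_t=\operatorname{avg}_{[0,t]}\theta=y-u_t/t$. Mirror descent is the case $F=\psi^*\circ X^\top$, with $\theta_t=X\alpha_t$.

**Lemma A.1.** *Every such flow has the following properties.*

*(a) The norm $|y-\theta_t|$ is non-increasing. Flows with inputs $y,y'$ satisfy $|u_t-u_t'|\le t|y-y'|$.*

*(b) For $t>0$, $\operatorname{avg}_{[0,t]}|\theta|^2\le\langle y,\bar\theta_t\rangle\le2|y||\theta_t|$.*

*(c) For $\delta\in(0,\frac12)$, there is a set $\mathcal T$ of $O(\delta^{-4})$ positive times with the following property. For each $t>0$, some $t'\in\mathcal T$ satisfies, for all 1-Lipschitz $\phi$,*
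$$\big|\operatorname{avg}_{[0,t]}\phi(\theta)-\operatorname{avg}_{[0,t']}\phi(\theta)\big|\le10\delta|y| .$$

*Proof.* (a) By monotonicity, any two solutions of the differential equation, with inputs $y,y'$, satisfy $\frac12\frac d{dt}|u-u'|^2\le\langle u-u',y-y'\rangle$. This gives the second claim. Applying it to $u_{t+h}$ and $u_t$ and letting $h\to0$ gives the first.

(b) Write $r=y-\theta$ and $f=F-\langle y,\cdot\rangle$. For $t_0<t$, convexity gives
$$\int_{t_0}^t|r|^2=f(u_{t_0})-f(u_t)\le\langle r_{t_0},u_t-u_{t_0}\rangle .$$
So $\bar r=\operatorname{avg}_{[t_0,t]}r$ satisfies $|r_t|^2\le\operatorname{avg}_{[t_0,t]}|r|^2\le\langle r_{t_0},\bar r\rangle$. Expanding the square,
$$\operatorname{avg}_{[t_0,t]}|\theta-\theta_{t_0}|^2\le\langle r_{t_0},r_{t_0}-\bar r\rangle\le|r_{t_0}|^2-|r_t|^2.\tag{4}$$
Take $t_0=0$, where $\theta_0=0$ and $r_0=y$.

(c) By (a), the path lies in a ball of diameter $2|y|$. Also, $(0,\infty)$ splits into at most $\delta^{-2}+1$ intervals, on each of which $|r|^2$ varies by at most $\delta^2|y|^2$. Call $t$ *quiet* if $[\delta t,t/\delta]$ lies in one such interval.

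Let $t\le t'$ be quiet times in the same interval, and let $t_0\in[\delta t,t']$. By (4), $\theta_{t_0}$ is within $\delta|y|$ of $\operatorname{avg}_{[t_0,t'/\delta]}\theta$, hence within $3\delta|y|$ of $\bar\theta_{t'/\delta}$. The times in $[0,\delta t]$ have weight at most $\delta$ in both averages of $\phi(\theta)$. So both averages are within $5\delta|y|$ of $\phi(\bar\theta_{t'/\delta})$, and one quiet time per interval suffices.

Every other time is within a factor $1/\delta$ of an endpoint of an interval. Cover these times by geometric grids of ratio $1+\delta$, using $O(\delta^{-2})$ points per endpoint. Moving $t$ to a neighboring grid point changes the average by at most $2\delta|y|$. ∎

The next lemma rests on a version of Pukhov's (1979) inequality between Kolmogorov and Bernstein widths, which we prove along the way.

**Lemma A.2.** *Let $L=XK$. If a random vector $D\in2L$ satisfies $|D|^2\le\langle\xi,D\rangle$, then $\mathbb E\langle\xi,D\rangle\lesssim\sqrt{\kappa(K)}\,(1+\mathfrak M(L))$.*

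*Proof.* Let $k=\lfloor\mathfrak M(L)/c_0\rfloor+1$. We claim that $L$ is within distance $2k$ of a subspace $E$ with $\dim E<2k$. This is trivial if $\dim L<2k$.

Otherwise, choose $x_1,\dots,x_{2k}\in L$ spanning a parallelepiped of maximal volume. Let $\rho_j$ be the distance from $x_j$ to the span $E_j$ of the others. By maximality, all of $L$ is within $\rho_j$ of $E_j$. Let $\rho$ be the smallest $\rho_j$, and let $E$ be the corresponding span.

The map $\sum_ja_jx_j\mapsto a$ has squared Hilbert–Schmidt norm $\sum_j\rho_j^{-2}\le2k/\rho^2$. So its operator norm is at most $\sqrt2/\rho$ on some $k$-dimensional subspace. For $x=\sum_ja_jx_j$ in that subspace, $\|a\|_1\le2\sqrt k|x|/\rho$. Hence $L$ contains a $k$-dimensional ball of radius $\rho/(2\sqrt k)$. Since $\mathfrak M(L)<c_0k$, (3) forces $\rho\le2k$, which proves the claim.

Let $P_E$ be the orthogonal projection onto $E$. Then
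$$\langle\xi,D\rangle\le\tfrac12|P_E\xi|^2+\tfrac12|D|^2+2\sup_{\theta\in L}\langle\xi,P_{E^\perp}\theta\rangle .$$
Thus $\mathbb E\langle\xi,D\rangle\le2k+4w(P_{E^\perp}XK)$. By (1), this is $\lesssim k\sqrt{\kappa(K)}$. ∎

### A.2 Proof of Theorem 1

Write $\theta^\star=X\alpha^\star$, $F=\psi^*\circ X^\top$, $x=\xi-\pi$ and $\pi=X\beta$ with $\beta\in K$. Since $\pi$ is a projection,
$$h:=\sup_{\theta\in XK}\langle x,\theta\rangle=\langle x,\pi\rangle .$$
It follows that $F(tx)=t^2h^2/2=\psi(th\beta)$ and $\nabla F(tx)=th\pi$ for $t\ge0$. Put
$$\bar b=\max(1,Th),\qquad P=\bar b|\pi|,\qquad\Delta=12S\bar b^{\,2-p}.$$

**Step 1: a Lyapunov function.** Define
$$G(t,e)=F(tx+e)-\tfrac12t^2h^2-th\langle\pi,e\rangle\ge0 .$$
This function is convex in $e$ and vanishes at $e=0$, so $\langle\nabla_eG,e\rangle\ge G$. It is also 2-homogeneous in $(t,e)$. Euler's identity therefore gives
$$t\,\partial_tG=2G-\langle\nabla_eG,e\rangle\le G.\tag{5}$$

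Let $t\le T$ and $a=th\beta$. The Fenchel–Young inequality gives
$$F(tx+e)\ge\langle tx+e,X(a+2\alpha^\star)\rangle-\psi(a+2\alpha^\star),$$
$$F(tx)\ge\langle tx,X(a-2\alpha^\star)\rangle-\psi(a-2\alpha^\star).$$
Adding these inequalities yields
$$G(t,e)\ge2\langle\theta^\star,e\rangle-\big[\psi(a+2\alpha^\star)+\psi(a-2\alpha^\star)-2\psi(a)\big].$$
Write $\|a\pm2\alpha^\star\|_K=\|a\|_K+\delta_\pm$, so that $|\delta_\pm|\le2$. By Assumption A and $\|a\|_K\le\bar b$, the bracket equals
$$\|a\|_K(\delta_++\delta_-)+\tfrac12(\delta_+^2+\delta_-^2)\le2^{p+1}S\bar b^{\,2-p}+4\le\Delta .$$
Hence, for $t\le T$,
$$W(t,e):=G(t,e)-\langle\theta^\star,e\rangle+\Delta/2\ \ge\ G(t,e)/2\ \ge\ 0.\tag{6}$$

**Step 2: a deterministic bound.** Let $e_t=u_t-tx$, $W_t=W(t,e_t)$ and
$$g_t=\nabla_eW(t,e_t)=\theta_t-th\pi-\theta^\star .$$
Then $\dot e_t=(1-th)\pi-g_t$. On $[0,T]$, both $|(1-th)\pi|$ and $|th\pi|$ are at most $P$. Since $\langle g_t,e_t\rangle\ge W_t-\Delta/2$,
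$$\tfrac12\tfrac d{dt}|e_t|^2+W_t\le P|e_t|+\Delta/2 .$$
Integrating, $M=\max_{t\le T}|e_t|$ satisfies $M^2\le2PTM+\Delta T$. So $M\le2PT+\sqrt{\Delta T}$, and
$$\int_0^TW_t\,dt\le PTM+\Delta T/2\le\tfrac52P^2T^2+\Delta T .$$

By (5) and (6),
$$\tfrac d{dt}(tW_t)=W_t+t\,\partial_tG+t\langle g_t,\dot e_t\rangle\le3W_t+\tfrac t2\big(P^2-|g_t|^2\big).$$
As $W_T\ge0$, this gives $\int_0^Tt|g_t|^2dt\le\frac{31}2P^2T^2+6\Delta T$. Using $|\theta_t-\theta^\star|^2\le2|g_t|^2+2P^2$, we obtain
$$\int_0^T|\theta_t-\theta^\star|^2\,\frac{2t}{T^2}\,dt\le64\,\bar b^2|\pi|^2+288\,\frac{S\bar b^{\,2-p}}T.\tag{7}$$

**Step 3: expectations.** The function $|\pi|$ is 1-Lipschitz in $\xi$. So is $f=(2\langle\xi,\pi\rangle-|\pi|^2)^{1/2}$, because $f^2=|\xi|^2-\operatorname{dist}(\xi,XK)^2$ has gradient $2\pi$ and $|\pi|\le f$. Moreover, $h\le f^2$ and $\mathbb Ef^2\le2H$. Gaussian concentration gives $\mathbb E|\pi|^4\lesssim V^2$ and $\mathbb Eh^4\lesssim H^4$.

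Let $b=TH=(SH/V)^{1/(p+1)}\ge1$. Then $\mathbb E\bar b^4\lesssim b^4$. By Cauchy–Schwarz and Jensen, the expectation of (7) is at most a constant times
$$b^2V+SHb^{1-p}=2b^2V .$$
This is the claimed risk bound.

**Step 4: proof of (2).** The first inequality is a case of the variance bound of Kur, Putterman and Rakhlin (2023). We include a short proof.

Let $\pi'$ be an independent copy of $\pi$, and observe $Y=\pi'/\sqrt2+\xi$. The projection is odd and 1-Lipschitz, so $\pi'$ is centered and 1-sub-Gaussian. The Donsker–Varadhan inequality and the standard bound on the mutual information $I$ of a Gaussian channel give
$$\mathbb E\big|\mathbb E[\pi'\mid Y]\big|^2\le2I(\pi';Y)\le\tfrac12\mathbb E|\pi|^2 .$$
So the Bayes risk for estimating $\pi'/\sqrt2\in XK$ is at least $\frac14\mathbb E|\pi|^2$.

For the second inequality, let $Z=\sup\{\langle\xi,\theta\rangle:\theta\in XK\cap r_0B_2^n\}$. Then $\mathbb EZ\le r_0^2/2$ and $\operatorname{Var}Z\le r_0^2$. By convexity,
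$$|\pi|^2\le\langle\xi,\pi\rangle\le Z\max(1,|\pi|/r_0).$$
Hence $\langle\xi,\pi\rangle\le Z+Z^2/r_0^2$, whose mean is at most $1+r_0^2$.

The third inequality is Lemma A.2 with $D=\pi$. ∎

### A.3 Hiding a Row in the Noise

For $Q\in\mathbb R^{m\times d}$, $v\in\mathbb R^m$ and $\lambda>0$, consider
$$X=\begin{pmatrix}I_m\\ \lambda v^\top\end{pmatrix}Q,\qquad\theta^\star=\begin{pmatrix}v/2\\ \lambda|v|^2/2\end{pmatrix},\qquad y=\theta^\star+\begin{pmatrix}\xi\\ \xi_0\end{pmatrix}.\tag{8}$$
Here $\xi\in\mathbb R^m$ and $\xi_0\in\mathbb R$ are standard Gaussian, and $y_0$ denotes the last coordinate of $y$. If $v/2\in QK$, then $\theta^\star\in XK$. If $QK\subset2B_2^m$, the estimator $(0,y_0)$ shows that $\mathfrak M(XK)\le5$.

In this subsection, $(Q,v)$ is random and independent of the noise, and
$$\lambda=m^{1/6},\qquad s=5\lambda^2,\qquad k=2\lceil\log m\rceil,\qquad\zeta=\xi+sv,\qquad\mu=\frac{s\zeta}{m+s^2}.$$
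Call $v$ *hidden* if, with probability at least $0.9$, we have $0.9\le|v|\le1.1$ and
$$\sup_{|e|\le1}\mathbb E[\langle v,e\rangle^k\mid Q]\le2(k/m)^{k/2},\qquad\sup_{|e|\le1}\mathbb E[\langle v-\mu,e\rangle^k\mid Q,\zeta]\le2(k/m)^{k/2}.\tag{9}$$

**Lemma A.3.** *There are universal constants $\varepsilon>0$ and $m_0$ such that, if $m\ge m_0$ and $v$ is hidden, then every potential satisfies*
$$\mathbb P\Big(\inf_{t\ge0}|X\alpha_t-\theta^\star|\ge\varepsilon\lambda\Big)\ge0.8 .$$

*Proof.* We take $\varepsilon\le0.1$ small and then $m$ large. Implicit constants do not depend on $\varepsilon$.

Let $F=\psi^*\circ Q^\top$ and $\beta_t=Q\alpha_t$. Write the dual variable of mirror descent as $U_t=(u_t,a_t)\in\mathbb R^m\times\mathbb R$. Then
$$\beta_t=\nabla F(z_t),\qquad z_t=u_t+\lambda a_tv,\qquad\dot u_t=\xi+v/2-\beta_t,\qquad\dot a_t=y_0-\lambda\langle v,\beta_t\rangle .$$

We use two reference flows. For $\omega\in\{\xi,\zeta\}$, let $Z^\omega$ be the flow of $F$ with input $\omega$, and set
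$$\beta^\omega_t=\nabla F(Z^\omega_t),\qquad A^\omega_t=\langle\omega,\bar\beta^\omega_t\rangle\ge0 .$$
Let $\mathcal T^\omega$ be the set from Lemma A.1(c) with $\delta=1/m$. These objects depend only on $(Q,\omega)$.

Let $\mathcal N=\{Z_t^\zeta/t:t\in\mathcal T^\zeta\}$. For $x\in\mathcal N$ and integers $|j|\le m$, let $\gamma_{x,j}$ minimize the lower semicontinuous function $F^*$ over
$$\{\gamma:\ |\gamma|\le2\varepsilon\lambda,\ \langle\gamma,x\rangle\ge j\},$$
whenever this set is nonempty. These $O(m^5)$ vectors depend only on $(Q,\zeta)$.

**Step 1: a good event.** We claim that, with probability at least $0.8$:

- (G1) $0.9\le|v|\le1.1$, $|y_0|\le\lambda$, and $|\xi|,|\zeta|,|y|\le2\lambda^3$.
- (G2) For all $t>0$,
$$\eta_t:=\operatorname{avg}_{[0,t]}|\langle v,\beta^\xi\rangle|\le1+\lambda^{-5}A_t^\xi,\qquad\operatorname{avg}_{[0,t]}|\langle v-\mu,\beta^\zeta\rangle|\le1+\lambda^{-5}A_t^\zeta .$$
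- (G3) $\langle v,\gamma_{x,j}\rangle\le21\varepsilon$ for all $x,j$.

On the event in the definition of a hidden vector, (G1) fails with probability $o(1)$. It implies $|\mu|\le10/\lambda$.

Let $\nu$ be a random vector with the moment bound in (9), and let $f$ be a fixed path or a fixed vector. The inequalities of Minkowski and Markov give
$$\mathbb P\Big(\operatorname{avg}|\langle\nu,f\rangle|>\tfrac{\log m}{\sqrt m}\operatorname{avg}|f|\Big)\le2\big(\sqrt k/\log m\big)^k,$$
which decays faster than any power of $m$. We apply this to $\nu=v$ given $(Q,\xi)$, and to $\nu=v-\mu$ given $(Q,\zeta)$.

A union bound over the $\gamma_{x,j}$ gives (G3). For (G2), take a union bound over $\mathcal T^\omega$ and use Lemma A.1(c) and (b). This bounds the averages in (G2), for all $t$, by
$$o(1)+\lambda^{-3}\log m\,\sqrt{A_t^\omega}\le1+\lambda^{-5}A_t^\omega .$$
The claim follows.

Now work on this event, and suppose that $|X\alpha_t-\theta^\star|\le\varepsilon\lambda$ for some $t$. Then $t>0$, and
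$$|X\alpha_t|\le\lambda,\qquad|\beta_t|\le2\varepsilon\lambda,\qquad\langle v,\beta_t\rangle\ge0.3.\tag{10}$$

**Step 2: comparison with $Z^\xi$.** With $e=u-Z^\xi$,
$$\tfrac12\tfrac d{dt}\big(|e|^2+a^2\big)=\langle e,v/2\rangle+a\big(y_0-\lambda\langle v,\beta^\xi\rangle\big)-\langle z-Z^\xi,\beta-\beta^\xi\rangle .$$
The last inner product is nonnegative by monotonicity. Therefore
$$|U_t-(Z_t^\xi,0)|\le t\lambda(2+\eta_t).\tag{11}$$

By Lemma A.1(b) and (10), $\langle y,y-U_t/t\rangle\le4\lambda^4$. Replace $y$ by $(\xi,0)$, which is at distance at most $2\lambda$, and replace $U_t$ by $(Z_t^\xi,0)$ using (11). This gives $A_t^\xi\lesssim\lambda^4(1+\eta_t)$. By (G2), $\eta_t\le1+C(1+\eta_t)/\lambda$. For large $m$, we conclude that
$$\eta_t\le2,\qquad A_t^\xi\lesssim\lambda^4,\qquad|u_t-Z_t^\xi|\le4t\lambda,\qquad|a_t|\le4t\lambda.\tag{12}$$

**Step 3: comparison with $Z^\zeta$.** Let $D=\bar\beta^\zeta_t-\bar\beta_t^\xi$, so that $(Z_t^\zeta-Z_t^\xi)/t=sv-D$. Lemma A.1(a) gives $|sv-D|\le s|v|$, that is, $|D|^2\le2s\langle v,D\rangle$. By (12),
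$$A_t^\zeta=A_t^\xi+s\langle v,\bar\beta_t^\xi\rangle+\langle\zeta,D\rangle\lesssim\lambda^4+\lambda^3|D| .$$
Hence, by (G2) and (12),
$$\langle v,D\rangle=\langle\mu,\bar\beta_t^\zeta\rangle+\langle v-\mu,\bar\beta_t^\zeta\rangle-\langle v,\bar\beta_t^\xi\rangle\le\Big(\frac sm+\lambda^{-5}\Big)A_t^\zeta+3\lesssim1+\frac{|D|}\lambda .$$
So $|D|^2\lesssim\lambda^2+\lambda|D|$, and $|D|\lesssim\lambda$.

By Lemma A.1(c) with linear $\phi$, the vector $Z_t^\zeta/t$ is within $o(1)$ of some $x\in\mathcal N$. Together with (12), this yields
$$z_t/t=x-\sigma v+O(\lambda),\qquad\text{where }\sigma=s-\lambda a_t/t\ge\lambda^2.\tag{13}$$

**Step 4: contradiction.** Let $j=\lfloor\langle\beta_t,x\rangle\rfloor$. Since $|x|\le|\zeta|\le2\lambda^3$, we have $|j|\le m$. By (10), $\beta_t$ is feasible in the definition of $\gamma=\gamma_{x,j}$. Hence
$$F^*(\gamma)\le F^*(\beta_t),\qquad\langle x,\gamma-\beta_t\rangle\ge-1 .$$
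Since $z_t\in\partial F^*(\beta_t)$, the first inequality gives $\langle z_t,\gamma-\beta_t\rangle\le0$. By (13),
$$0\ge-1+\sigma\langle v,\beta_t-\gamma\rangle-C\varepsilon\lambda^2 .$$
With (G3), we get $\langle v,\beta_t\rangle\le(21+C)\varepsilon+\lambda^{-2}$. This contradicts (10) for small $\varepsilon$ and large $m$. ∎

### A.4 Proof of Theorem 2

**Upper bounds.** Suppose $\operatorname{rad}(XK)\le1$. Then the LSE and the iterate $\alpha_0=0$ have squared error at most $4\operatorname{rad}(XK)^2$, which is $\lesssim\mathfrak M(XK)$ by (3).

Otherwise, (3) gives $1+\mathfrak M(XK)\lesssim\mathfrak M(XK)$. Part 3 then follows from Theorem 1. The upper bound in part 1 is Lemma A.2 with $D=X(\hat\alpha_{\rm LSE}-\alpha^\star)$.

For part 2, choose a strictly convex symmetric body $K'$ with $K\subset K'\subset2K$, and apply Theorem 1 to $K'$ with $p=S=1$. We have $\mathfrak M(XK')\le4\mathfrak M(XK)$. The parameter $\kappa$ enters only through (1), which holds for $K'$ with $\kappa(K)$ and a doubled constant.

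**Lower bound for ESMD.** Let $m=\kappa$, take $Q$ from Definition 1, and let $v\sim\mathcal N(0,I_m/m)$. Given $\zeta$, the law of $v$ is $\mathcal N(\mu,I_m/(m+s^2))$. So (9) holds, and $v$ is hidden for large $m$.

By Lemma A.3 and Fubini's theorem, there is a fixed $v$ with $|v|\le2$ for which $\inf_t|X\alpha_t-\theta^\star|\ge\varepsilon\lambda$ with probability at least $1/2$. For this $v$, we have $\theta^\star\in XK$ and $\mathfrak M(XK)\le5$. Hence $\Lambda(K,\psi)\ge\varepsilon^2\kappa^{1/3}/10$.

For bounded $\kappa$, it suffices to show that $\Lambda(K,\psi)\gtrsim1$ always. Take $n=1$, $XK=[-1,1]$ and $X\alpha^\star=1$, so that $\mathfrak M(XK)\le1$. If $y<0$, Lemma A.1(a) forces $X\alpha_t\le0$ for all $t$. Thus $\Lambda(K,\psi)\ge\mathbb P(\xi<-1)$.

**Lower bound for the LSE.** Since $\Lambda_{\rm LSE}\ge1$, we may assume that $m=\kappa$ is large. Use (8) with the same $Q$ and $v$, but now with $\lambda^2=\varepsilon'\sqrt m$ for a small constant $\varepsilon'$.

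The vector $\hat\beta=Q\hat\alpha_{\rm LSE}$ maximizes $\langle\xi,\beta\rangle+\phi(\beta)$ over $L=QK$, where
$$\phi(\beta)=\langle v/2,\beta\rangle-\tfrac12|\beta|^2+\lambda y_0\langle v,\beta\rangle-\tfrac12\lambda^2\langle v,\beta\rangle^2 .$$
Since $L\subset2B_2^m$, we have $\mathbb E\sup_L|\phi|\lesssim\lambda^2$. Hence $\mathbb E\langle\xi,\hat\beta\rangle\ge w(L)-C\lambda^2$.

On the other hand, $\xi+\sqrt{\varepsilon'm}\,v$ has law $\mathcal N(0,(1+\varepsilon')I_m)$. So
$$\mathbb E\langle\xi+\sqrt{\varepsilon'm}\,v,\hat\beta\rangle\le\sqrt{1+\varepsilon'}\,w(L).$$
Subtracting, and using $w(L)\le2\sqrt m$, gives $\mathbb E\langle v,\hat\beta\rangle\le C\sqrt{\varepsilon'}\le1/4$. Therefore
$$\mathbb E\big(|v|^2/2-\langle v,\hat\beta\rangle\big)^2\ge1/16 .$$
The event $|v|>2$ contributes $o(1)$ to this expectation. So for some fixed $v$ with $|v|\le2$, the last coordinate alone has mean squared error at least $\lambda^2/17$. Since $\mathfrak M(XK)\le5$, the claim follows. ∎

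### A.5 Proof of Theorem 3

The upper bound is Theorem 2(3). For the lower bound, constants may depend on $p$. Since $\Lambda\gtrsim1$, we may assume that $d$ is large.

Let $\alpha=\nabla\psi^*(z)$. Apply monotonicity of $\nabla\psi^*$ to $z$ and its images under a sign change and under signed transpositions. This gives $\alpha_iz_i\ge0$ and $(\alpha_i\pm\alpha_j)(z_i\pm z_j)\ge0$. In particular,
$$\alpha_iz_i\ge0,\qquad|z_i|>|z_j|\ \Rightarrow\ |\alpha_i|\ge|\alpha_j|.\tag{14}$$

**The design.** Let $m=\lfloor d^{2/q}\rfloor$ and $N=\lfloor d/2\rfloor$. Let $G$ be a standard Gaussian $m\times N$ matrix, multiplied by $cd^{-1/q}$. By Chevet's inequality and the usual bound on the smallest singular value, some realization satisfies, for all $u$,
$$\|G^\top u\|_q\le|u|,\qquad|G^\top u|\ge2c_1d^{1/2-1/q}|u| .$$
For $u\neq0$, let $I$ be the set of indices with $|(G^\top u)_i|\ge c_1d^{-1/q}|u|$. Hölder's inequality gives $3c_1^2d^{1-2/q}\le|I|^{1-2/q}$, so $|I|\ge c_2d$.

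Set $\lambda=d^{1/(p+2q)}$ and $\ell=\lceil(C_1\lambda^2)^q\rceil\asymp d/\lambda^p$, where $C_1>8/c_1$. Let $A$ be a set of $\ell$ indices larger than $N$, and define
$$X\alpha=\Big(G\alpha_{1:N},\ \lambda\ell^{-1/q}\sum_{j\in A}\alpha_j\Big),\qquad\alpha^\star=\ell^{-1/p}\mathbf 1_A .$$
Then $X\alpha^\star=(0,\lambda)$ and $y=(\xi,y_0)$. The estimator $(0,y_0)$ shows that $\mathfrak M(XB_p^d)\le2$.

**The path.** Work on the event $|y_0|\le2\lambda$, $|\xi|\ge\sqrt m/2$, which has probability $1-o(1)$. Let $U_t=(u_t,a_t)$ be the dual variable and $z=X^\top U_t$. By (14), $\frac12\frac d{dt}a_t^2\le a_ty_0$, so $|a_t|\le2t\lambda$.

Suppose that $|X(\alpha_t-\alpha^\star)|\le\varepsilon\lambda$ with $\varepsilon\le1/2$, so that $t>0$. Lemma A.1(b) gives $|U_t|\ge t(|y|-4\lambda)$. Since $\lambda=o(d^{1/q})$, it follows that $|u_t|\ge td^{1/q}/4$. For the set $I$ associated with $u_t$,
$$|z_i|\ge c_1t/4>2t\lambda^2\ell^{-1/q}\ge|z_j|\qquad(i\in I,\ j\in A).$$
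Write $\alpha=\alpha_t$. By (14),
$$\varepsilon\lambda|u_t|\ge\langle u_t,G\alpha_{1:N}\rangle=\sum_{i\le N}z_i\alpha_i\ge c_1c_2\,d^{1/p}|u_t|\max_{j\in A}|\alpha_j| .$$
So the last coordinate of $X\alpha_t$ is at most $C\varepsilon\lambda^2(\ell/d)^{1/p}\lesssim\varepsilon\lambda$. It is also at least $\lambda/2$, which is a contradiction for small $\varepsilon$.

Hence $\Lambda(B_p^d,\psi)\gtrsim\lambda^2$. Since $p+2q=q(p+1)$, this is the claim. ∎

### A.6 Proof of Proposition 4

Aolaritei et al. (2025, Proposition 1) show that the LSE over $B_p^d$, at noise level $\sigma\ge10/(\sqrt q\,d^{1/q})$, has mean squared error $\gtrsim1$ at $e_1$. This holds for $d\ge45$ and $1+1/(1+\log d)\le p\le2$. Taking $\sigma=6d^{-1/3}$ and rescaling gives the lower bound.

Let $\lambda=d^{1/3}/6$. Then $H\le1+\lambda\,\mathbb E\|\xi\|_3\lesssim d^{2/3}$.

With probability $1-e^{-cd}$, we have $\|\xi\|_3\ge d^{1/3}/2$. On this event, $x=\xi-\pi$ satisfies $\|x\|_3\ge d^{1/3}/3$. Since $\pi$ maximizes $\langle x,\cdot\rangle$ over $\lambda B_{3/2}^d$, and $|x_i|\le|\xi_i|$,
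$$|\pi_i|=\lambda x_i^2/\|x\|_3^2\lesssim d^{-1/3}\xi_i^2 .$$
Off this event, $|\pi|\le\lambda$. Thus $V\lesssim d^{1/3}$, and Theorem 1 gives the bound $H^{4/5}V^{1/5}\lesssim d^{3/5}$. ∎

### A.7 Proof of Theorem 5

By Theorem 2, only the lower bound on $\Lambda(B_1^d)$ remains, and we may assume that $d$ is large. Use the notation of Section A.3. Let $m$ be the largest integer with $e^{40s^2}\le d$, so that $\lambda^2\asymp\sqrt{\log d}$.

Let $Q$ have independent columns $v_1,\dots,v_d\sim\mathcal N(0,I_m/m)$, and let $v=v_J$ with $J$ uniform and independent of $Q$. Since $\log d=o(m)$, all columns have norm in $[0.9,1.1]$ with probability $1-o(1)$. On this event $QB_1^d\subset2B_2^m$, and always $v/2\in QB_1^d$.

It remains to verify (9). Given $(Q,\zeta)$, the probability that $J=j$ is proportional to
$$L_j=\frac{d\mathcal N(\mu,I_m/(m+s^2))}{d\mathcal N(0,I_m/m)}(v_j)\le\exp\big(s^2/2+s\langle v_j,\zeta\rangle\big).$$
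With probability $1-o(1)$, we have $|\zeta|\le2\sqrt m$, $|v-\mu|\le2$ and $L_J\le e^{3s^2}$.

Given $(J,\zeta)$, the columns $v_j$ with $j\ne J$ are independent and have their original law. If $|\zeta|\le2\sqrt m$, they satisfy $\mathbb EL_j^4\le e^{34s^2}$. By Cauchy–Schwarz, both $L_j$ and the tensor $L_j(v_j-\mu)^{\otimes k}$ have second moment at most $e^{18s^2}$ in Euclidean norm.

We now apply Chebyshev's inequality. The term $j=J$ contributes $o(d^{-1/4})$ to each average below. So with probability $1-o(1)$, the averages
$$\frac1d\sum_jL_j,\qquad\frac1d\sum_jL_j(v_j-\mu)^{\otimes k},\qquad\frac1d\sum_jv_j^{\otimes k}$$
are within $d^{-1/4}$ of, respectively, $1$ and the $k$-th moment tensors of $\mathcal N(0,I_m/(m+s^2))$ and $\mathcal N(0,I_m/m)$.

Since $d^{-1/4}=o\big((k/m)^{k/2}\big)$, pairing these tensors with $e^{\otimes k}$ proves (9). Thus $v$ is hidden. Lemma A.3 and Fubini's theorem, as in Section A.4, give $\Lambda(B_1^d,\psi)\gtrsim\lambda^2\asymp\sqrt{\log d}$ for every potential $\psi$. ∎
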